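# Efficient Learning of Pauli-Rotation Circuits with Small Lie Algebras: Unknown Axes at Generic Angles, and a Dichotomy for Known Gate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which $n$-qubit circuits of Pauli rotations $e^{i\theta P}$ can be learned efficiently in diamond distance. We show that the answer is governed by the Lie algebra that their axes generate.

Suppose this algebra has dimension $s$, and each angle has been independently perturbed by uniform noise of size $\sigma$. We learn the perturbed circuit to error $\varepsilon$ in time $\mathrm{poly}(n,s,1/\sigma,1/\varepsilon)$, using forward queries only. The learner knows neither the axes nor the algebra, and the depth is arbitrary.

No perturbation is needed if the noncommuting axes are known, or if all axes commute. The latter case covers every polynomial-size IQP circuit of Pauli rotations, with unknown axes of any weight and arbitrary angles. A lower bound completes a dichotomy: polynomial-size circuits over a known set of axes are learnable in polynomial time if and only if the commutator subalgebra has polynomial dimension.

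## 1 Introduction

What makes a family of quantum circuits learnable? Grewal and Liang [GL] gave a broad sufficient condition. A unitary $U$ can be learned from queries to $U$ and $U^\dagger$ if each member of a *known* generating set of Paulis evolves to an operator with a small Pauli spectrum. They asked whether adaptivity can extend this framework, which learnable classes lie outside it, and when the inverse can be avoided.

The condition is not necessary. For generic angles, $\prod_{j<k}e^{i\theta_{jk}Z_jZ_k}$ spreads some member of every generating set over $2^{n-1}$ Paulis. The condition also asks the learner to know where to look. For a free-fermion circuit, for example, it must know a set of Majorana operators.

We study a parameter that needs no choice of basis. The *Lie dimension* of a set of Pauli axes is the dimension of the dynamical Lie algebra $\mathfrak g$ that they generate. Polynomial Lie dimension is a standard criterion for classical simulation of expectation values [GLC+]. We show that it also yields learning algorithms, and that for generic angles the learner can discover the relevant structure itself.

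### 1.1 Learning from Lie Dimension

**Theorem 1.1** (Informal version of Theorem 6.2). *Take any circuit of Pauli rotations, of any depth, whose axes have Lie dimension at most $s$. Add independent uniform noise from $[-\sigma,\sigma]$ to each angle, and call the result $U$. An algorithm that is not told the axes learns $U$ to diamond distance $\varepsilon$ using $\mathrm{poly}(n,s,1/\sigma,1/\varepsilon,1/\delta)$ time and forward queries. It succeeds with probability at least $1-\delta$ over the noise and its own randomness.*

The noise is drawn once, so every query applies the same unitary. Uniformly random angles, in any architecture, are a special case. When the axes commute, the noise is unnecessary.

**Theorem 1.2** (Informal version of Theorem 3.2). *Every product of $s$ commuting Pauli rotations, with unknown axes and arbitrary angles, can be learned using $\mathrm{poly}(n,s,1/\varepsilon)$ time and forward queries.*

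Commuting axes are therefore cheap, even if the gate set offers exponentially many of them. The remaining axes span the commutator subalgebra $[\mathfrak g,\mathfrak g]$, whose dimension decides learnability.

**Theorem 1.3** (Informal version of Corollary 7.2). *For a known family of sets of Pauli axes, polynomial-size circuits with worst-case angles are learnable in polynomial time if and only if $\dim[\mathfrak g,\mathfrak g]\le\mathrm{poly}(n)$. Otherwise no polynomial number of queries suffices, even with the inverse.*

### 1.2 Applications

**Free fermions in an unknown encoding.** Suppose the anticommutation graph of the axes is the line graph of a graph with $m$ vertices and $c$ independent cycles [CF]. The Lie dimension is then at most $2^c\binom m2$, so Theorem 1.1 is efficient for $m\le\mathrm{poly}(n)$ and $c=O(\log n)$. The matchgate learner of [CZ] is given the Majorana operators. The one in [GL] allows an unknown Clifford on one side and uses the inverse.

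**IQP circuits.** These circuits are believed to be hard to sample classically [BJS]. Arunachalam, Bravyi, Dutt and Yoder [ABDY] learn those with degree-$d$ phase polynomials from $n^{O(d)}$ queries. Theorem 1.2 restricts neither the degree nor the angles.

**Hidden subsystems.** The closest recent works are by Haug [Hau] and by Aguilar, Jerbi, Eisert and Bittel [AJEB]. They recover tensor products hidden by a Clifford, with applications to circuits containing many $T$ gates. Our circuits need not factor in any Clifford basis. Their commuting parts may share control qubits, and a single part may act on the whole system.

**Dynamics at one late time.** Suppose the terms of $H$ have polynomial Lie dimension and coefficients of magnitude between $1/\mathrm{poly}(n)$ and $1$. Theorem 6.3 learns $e^{-iHt}$ for most $t$ in any unit interval, however late. Related work [CCH] recovers $H$ from long-time evolution by searching a given family of terms. We recover the propagator, and need no such family.

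With inverse queries, all of our algorithms also tolerate an unknown Clifford factor (Theorem 6.4). Our results do not subsume [GL]. Shallow circuits can have exponential Lie dimension, our exponents are large, and we do not obtain Heisenberg scaling.

### 1.3 Technical Overview

**Finding the structure.** We apply $U\otimes U$ to a Bell state and measure in the Bell basis. Bell labels can be read as quadratic forms over $\mathbb F_2$, on which the axes generate a finite group. The outcome always lies in the orbit of the input. We show that, for generic angles, any low-degree function that is not a group invariant is violated with noticeable probability. Linear algebra then finds the invariants exactly.

Linear invariants reveal the span of the axes. Quadratic invariants separate the commuting components, playing the role of the disentangling step in [Hau, AJEB]. By the classification of Pauli Lie algebras [ACEB, Cuy, GHZ], each component is either small enough for tomography or free-fermionic.

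In a fermionic component, the quadratic Casimir operator gives an integer-valued invariant. Two-copy conservation laws of this kind are familiar for fermions [Bra, Tar]. We observe that this invariant, taken modulo $512$, contains a Reed–Muller syndrome of the set of axes. We decode it by the method of [SSV, KP].

**Finding the phases.** Undoing the components leaves commuting rotations, whose phase function is Fourier-sparse but visible only modulo $1$. Hashing, as in [GOS+], recovers its coefficients up to small torsion. The remainder takes values in a finite ring, and we learn it as a multiplicity automaton [BBB+]. Automata were applied to related mixed-modulus functions in [BIP+].

**The lower bound.** A large component contains short circuits for a qubit controlled by many others. Barrington's commutator construction [Bar] turns these into a Grover oracle.

### 1.4 Open Problems

**Worst-case angles.** We do not know whether the noise in Theorem 1.1 can be removed. Special angles can create extra invariants that hide the components.

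**Optimal complexity.** Do $\widetilde O(s/\varepsilon)$ queries suffice?

**Other generators.** Does a similar theorem hold when the generators are sums of Paulis?

## 2 Preliminaries

Let $V=\mathbb F_2^{2n}$. We write $W_a$ for the Hermitian Pauli with label $a\in V$, $[a,b]$ for the symplectic product, and $\operatorname{rad}L=L\cap L^\perp$. A *quadratic form* always means a function satisfying $Q(a+b)=Q(a)+Q(b)+[a,b]$. One example is $q_0$, defined by $W_a^{\mathsf T}=(-1)^{q_0(a)}W_a$.

Let $|A\rangle\!\rangle=(A\otimes I)|\Phi\rangle$, where $|\Phi\rangle$ is the standard maximally entangled state. The vectors $|x\rangle\!\rangle:=|W_x\rangle\!\rangle$ form the Bell basis. Measuring $|U\rangle\!\rangle$ in this basis samples a label according to the squared Pauli coefficients of $U$.

To *learn* $U$ is to output, with probability at least $1-\delta$, a circuit within diamond distance $\varepsilon$ of $U$. The circuit may use clean ancillas. Subroutines are run with failure probability small enough for a union bound.

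Two unitaries are *$\eta$-close* if their operator distance is at most $\eta$ after adjusting a global phase. Their diamond distance is then at most $2\eta$. Exchanging them changes the output distribution of a $T$-query algorithm by at most $T\eta$.

Given a subspace $L$, one can efficiently find a Clifford that puts it in the *standard form* $I\otimes\{I,Z\}^{\otimes b}\otimes\{I,X,Y,Z\}^{\otimes k}$ [GL, §5.2]. The middle register carries $\operatorname{rad}L$.

### 2.1 Closed Sets

A set $S\subseteq V\setminus\{0\}$ is *closed* if $a+b\in S$ whenever $a,b\in S$ and $[a,b]=1$. A set $G$ *generates* the smallest closed set $S$ containing it. Its Lie algebra has basis $\{iW_a:a\in S\}$, so its Lie dimension is $|S|$.

Define the transvection $t_a(v)=v+[v,a]a$. Conjugation by $e^{i\theta W_a}$ sends $W_v$ into the span of $W_v$ and $W_{t_a(v)}$. At $\theta=\pi/4$ it sends $W_v$ to $\pm W_{t_a(v)}$. Rotations about $G$ and rotations about $S$ therefore generate the same group $\Gamma(S)$, the connected Lie group of this algebra.

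Join two elements of $S$ when they anticommute. Let $S_0$ be the set of isolated vertices, and call the other connected components $S_1,\dots,S_r$ the *components* of $S$. Every $U\in\Gamma(S)$ is a product of commuting factors
$$U=D\,U_1\cdots U_r,\qquad D\in\Gamma(S_0),\quad U_i\in\Gamma(S_i).\tag{1}$$

Put $L_i=\langle S_i\rangle$, $Z_i=\operatorname{rad}L_i$ and $\bar L_i=L_i/Z_i$, and let $\bar S_i$ be the image of $S_i$. Define $L,Z,\bar L$ in the same way from all of $S$. Then $\bar L$ is the orthogonal direct sum of the $\bar L_i$, and $r\le n$. The subspaces $Z_i\subseteq Z$ may overlap.

Let $E_m$ be the even-weight subspace of $\mathbb F_2^m$, equipped with the dot product. We use the following classification.

**Fact 2.1** ([McL, Hal]; see also [Cuy]). *Let $X$ be a closed, connected, spanning subset of a nondegenerate symplectic $\mathbb F_2$-space of dimension $d\ge2$. Up to isometry, $X$ is one of:*

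1. *the set of all nonzero vectors;*
2. *the set $\{v:Q(v)=1\}$ for a quadratic form $Q$, which has size $2^{d-1}\pm2^{d/2-1}$;*
3. *the image of $\{e_j+e_k:j<k\}$ in $E_m/\operatorname{rad}E_m$, where $m\in\{d+1,d+2\}$.*

We call the third type *fermionic*. In the first two types, $2^d\le4|X|$.

**Lemma 2.2.** *The group generated by $\{t_a:a\in S_i\}$ is transitive on $S_i$. The fibers of $S_i\to\bar S_i$ are cosets of one subspace $K_i\subseteq Z_i$, and $|Z_i|\le16|K_i|$.*

*Proof.* If $[a,b]=1$, then $t_at_b(a)=b$. This gives transitivity. The group fixes $Z_i$ pointwise, so $K_i=\{z\in Z_i:a+z\in S_i\}$ is independent of $a\in S_i$. Replacing $a$ by $a+z$ shows that $K_i=z+K_i$ for $z\in K_i$. Thus $K_i$ is a subspace.

Let $d=\dim\bar L_i$. We can grow a connected basis inside $\bar S_i$ one vector at a time, because some edge leaves each proper nonzero span. Its closure appears in Fact 2.1. Adding a missing element and closing again gives a larger set from the same list. The list has at most five cardinalities, so $d+4$ elements generate $\bar S_i$. Their lifts, together with $K_i$, span $L_i$. ∎

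**Definition 2.3** (Frame). Fix a bound $s\ge\max\{64,|S|\}$. A component is *small* if $|\bar L_i|\le4s$, and *large* otherwise. Set $B_i=\bar L_i\setminus\{0\}$ for small components and $B_i=\bar S_i$ for large ones. The *frame* of $S$ is the list $(L_i,B_i)_{i=1}^r$.

By Fact 2.1, every large component is fermionic with $m\ge11$.

## 3 Learning Commuting Rotations

Write $\|t\|$ for the distance from a real number $t$ to the integers, and let $\chi_a(x)=(-1)^{a\cdot x}$. We first show that a sparse function cannot be concentrated on a small set, even modulo $1$.

**Lemma 3.1.** *Let $F:\mathbb F_2^d\to\mathbb R$ have at most $s$ nonzero Fourier coefficients. Then $\max_x\|F(x)\|\le2s\,\mathbf E_x\|F(x)\|$. If $F$ is not integer-valued, it is nonintegral on at least a $1/(2s)$ fraction of inputs.*

*Proof.* Choose $k$ with $s<2^k\le2s$. Fix $x$ and draw a uniformly random linear map $A:\mathbb F_2^k\to\mathbb F_2^d$. The function $u\mapsto F(x+Au)$ has at most $s$ Fourier terms, so one of its coefficients vanishes. Hence
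$$F(x)=\sum_{u\ne0}\pm F(x+Au).$$
Each point on the right is uniformly distributed. The triangle inequality gives the first claim, and a union bound gives the second. ∎

**Theorem 3.2.** *Any product $D$ of at most $s$ commuting Pauli rotations can be learned using $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ time and forward queries, without knowledge of the axes.*

*Proof.* Let $M=2^k$ be the least power of two above $10(s+1)^2/\delta$. Let $\rho=c\varepsilon/(sM)$ for a small constant $c$.

**Step 1: diagonalizing.** Take Bell samples of $|D\rangle\!\rangle$, and let $T$ be their span. With $O((n+\log(1/\delta))/\eta)$ samples, $T$ carries Pauli weight at least $1-\eta$ [GL, Lemma 5.1]. It lies in the span of the axes, so it is isotropic. Change basis so that $T$ consists of the $Z$-strings on $b$ qubits.

Every axis commutes with $T$, and the parts of the axes on the other qubits commute with each other. So, for some orthonormal basis $\{\phi_y\}$,
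$$D=\sum_{x,y}e^{2\pi iF(x,y)}|x\rangle\langle x|\otimes|\phi_y\rangle\langle\phi_y|,$$
where $F$ has at most $s$ Fourier terms.

Put $\Delta=F(x,y)-F(x,y')$. The weight on $T$ equals $\mathbf E\cos(2\pi\Delta)$. Since $1-\cos2\pi t\ge8\|t\|^2$, Lemma 3.1 gives $\max\|\Delta\|\le2s\sqrt\eta$. Thus $D$ is $O(s\sqrt\eta)$-close to $\sum_xe^{2\pi if(x)}|x\rangle\langle x|\otimes I$, where
$$f(x)=F(x,0)-F(0,0)=\sum_{j}\theta_j\chi_{a_j}(x)$$
has at most $s+1$ distinct terms.

Take $\eta=(c\rho/s)^2$. For any $x\ne0$, we can estimate $f(x)$ modulo $1$ to accuracy $\rho$ by repeatedly applying $D$ to $(|0\rangle+|x\rangle)|0\rangle/\sqrt2$ and measuring the relative phase.

**Step 2: reducing to a finite ring.** Draw a random linear map $A:\mathbb F_2^k\to\mathbb F_2^b$. Except with probability $\delta/10$, the vectors $A^{\mathsf T}a_j$ are distinct. For each $v\in\mathbb F_2^k$,
$$g_v(x):=\sum_u\chi_v(u)f(x+Au)=\begin{cases}M\theta_j\chi_{a_j}(x)&\text{if }v=A^{\mathsf T}a_j,\\0&\text{if there is no such }j.\end{cases}$$
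The sum has integer coefficients, so we can evaluate it modulo $1$ to accuracy $M\rho$. Let $\gamma$ be our estimate of $g_v(0)$.

- If $\|2\gamma\|>4M\rho$, then $v$ comes from some $a_j$. Our estimate of $g_v(e_l)$ is within $2M\rho$ of exactly one of $\pm\gamma$, which reveals bit $l$ of $a_j$. Record the term $(\gamma/M)\chi_{a_j}$. The difference $\theta_j-\gamma/M$ is within $\rho$ of $\frac1M\mathbb Z$.
- Otherwise record nothing. If $v$ comes from $a_j$, then $\|2M\theta_j\|\le6M\rho$, so $\theta_j$ is within $3\rho$ of $\frac1{2M}\mathbb Z$.

Let $f_0$ be the sum of the recorded terms. Then
$$f=f_0+\frac h{2M}+e,\qquad h=\sum_jc_j\chi_{a_j},\quad c_j\in\mathbb Z,\quad |e|\le3(s+1)\rho.$$
By our choice of $\rho$, rounding an estimate of $2M(f-f_0)$ gives $h(x)\bmod 2M$ exactly.

**Step 3: learning the remainder.** Let $\mathcal M$ be the $\mathbb Z_{2M}$-span of the functions $\chi_{a_j}$. It contains every translate of $h$ and has at most $(2M)^{s+1}$ elements. By Lemma 3.1, each nonzero element is nonzero on at least a $1/(2s+2)$ fraction of inputs. So, with high probability, restriction to a set $X$ of $O(s^2\log M)$ random points is injective on $\mathcal M$.

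Start a list with $v_1=0$. Whenever some $h(\cdot+v_p+e_l)|_X$ is outside the span of the functions $h(\cdot+v_q)|_X$ already listed, append $v_p+e_l$. Each addition at least doubles the span, so there are $O(s\log M)$ additions.

Put $\mathbf h(x)=(h(x+v_p))_p$. When the process stops, linear algebra over $\mathbb Z_{2M}$ gives matrices $T_l$ with $\mathbf h(x+e_l)=T_l\mathbf h(x)$ for $x\in X$. By injectivity, these identities hold for every $x$. Therefore
$$\mathbf h(x)=T_1^{x_1}\cdots T_b^{x_b}\,\mathbf h(0).$$

Output a circuit that computes $f_0+h/(2M)$, applies the corresponding phase, and uncomputes, conjugated by the basis change of Step 1. It is $O(s\rho)$-close to $D$. ∎

## 4 Reducing from a Known Frame to Commuting Rotations

**Theorem 4.1.** *Given the frame of a closed set $S$ with $|S|\le s$, every $U\in\Gamma(S)$ can be learned using $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ time and forward queries. The set $S_0$ need not be known.*

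*Proof.* Fix $i$ and put $L_i$ in standard form. Then $U_i=I\otimes\bigoplus_uU_i(u)$, with $|Z_i|\le16|S_i|$ blocks, each acting on $k$ qubits. For $g,g'\in B_i$, consider
$$r_{g'g}(u)=2^{-k}\operatorname{tr}\big(W_{g'}U_i(u)W_gU_i(u)^\dagger\big).\tag{2}$$
Prepare the state proportional to $I\otimes|u\rangle\langle u|\otimes(I+W_g)$, apply $U$, and measure $W_{g'}$. The other factors in (1) commute with this observable, so the mean outcome is (2). We estimate all these numbers to accuracy $\eta$. They determine each block up to phase, as follows.

*Small components.* The numbers (2) determine the rank-one Choi matrix of $U_i(u)$, which has dimension at most $4s$. Take the top eigenvector of the estimate, reshape it, and round to the nearest unitary. The result is $\mathrm{poly}(s)\eta$-close to $U_i(u)$.

*Large components.* Choose anticommuting $v,v'\in B_i$. Take $v$, $v'$ and all elements of $B_i$ other than $v+v'$ that anticommute with both. Up to relabeling, these are the vectors $e_1+e_j$ for $2\le j\le m$.

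Their Paulis $P_j$ pairwise anticommute, so $iP_j/2$ and $P_jP_l/2$ form, up to known signs, the standard basis of a copy of $\mathfrak{so}(m)$. The block $U_i(u)$ acts on it as conjugation by some $O\in SO(m)$. Writing $o_j$ for the columns of $O$, the numbers (2) give the matrices $A_{jl}=o_jo_l^{\mathsf T}-o_lo_j^{\mathsf T}$. We recover $\pm O$ from
$$2o_1o_1^{\mathsf T}=A_{23}^2-A_{12}^2-A_{13}^2,\qquad o_j=A_{j1}o_1.$$

Round the estimate to an orthogonal matrix, choose its sign to make the determinant $1$, and factor it into plane rotations. These lift to Pauli rotations. The $P_j$ generate all Paulis on the $k$ qubits, so the conjugation action fixes the lift up to phase. A rotation within $\eta'$ of the identity lifts to a unitary $O(m^2\eta')$-close to the identity. Hence our estimate is $\mathrm{poly}(n)\eta$-close to $U_i(u)$.

Assemble the blocks into a circuit $\widehat U_i$, and put $\widehat U=\prod_i\widehat U_i$. Each $\widehat U_i^\dagger U_i$ is close to an operator that is a phase on every block. Such an operator is a product of rotations about elements of $Z_i$.

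Thus $\widehat U^\dagger U$ is $\mathrm{poly}(n,s)\eta$-close to a product of at most $17s$ commuting rotations. Apply Theorem 3.2 to it, and compose the output with $\widehat U$. That algorithm's query count does not depend on $\eta$, so an inverse-polynomial $\eta$ makes the discrepancy harmless. ∎

## 5 Learning the Frame

### 5.1 Invariants of a Two-Copy Experiment

Our experiment prepares $|x\rangle\!\rangle$, applies $U\otimes U$, and measures a Bell label $y$.

Associate to $x$ the quadratic form $Q_x(a)=q_0(a)+[x,a]$. Then $(W_a\otimes W_a)|x\rangle\!\rangle=(-1)^{Q_x(a)}|x\rangle\!\rangle$. The generator
$$W_a\otimes I+I\otimes W_a=(W_a\otimes I)(I+W_a\otimes W_a)\tag{3}$$
therefore kills $|x\rangle\!\rangle$ if $Q_x(a)=1$. Otherwise it sends $|x\rangle\!\rangle$ to $2|x+a\rangle\!\rangle$, up to phase.

Define $\tau_a(x)=x+(1+Q_x(a))a$. This is an affine involution with linear part $t_a$, and expanding both sides gives
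$$Q_{\tau_a(x)}=Q_x\circ t_a.\tag{4}$$

Call a function *invariant* if it is fixed by every $\tau_a$ with $a\in S$. By (4), $\tau_{a+b}=\tau_a\tau_b\tau_a$ when $[a,b]=1$, so it suffices to check a generating set. By (3), every invariant $f$ satisfies $f(y)=f(x)$ in every run with $U\in\Gamma(S)$.

We draw $x$ uniformly either from $V$ or from
$$\mathcal X=\{x:Q_x(z)=0\text{ for all }z\in Z\}.$$
Since $q_0$ is linear on $Z$, this is a nonempty affine space. Each $\tau_a$ with $a\in S$ preserves it.

For unit vectors written in the Bell basis, define $\operatorname{ov}(\phi,\psi)=\sum_y|\phi_y||\psi_y|$.

**Definition 5.1** (Genericity). A unitary $U\in\Gamma(S)$ is *$\kappa$-generic* if $S$ is generated by elements $a$ with the following two properties.

- **(G1)** In each of $V$ and $\mathcal X$, all but a $2^{-10}$ fraction of $x$ satisfy $\operatorname{ov}\big(U^{\otimes2}|x\rangle\!\rangle,\,U^{\otimes2}|\tau_ax\rangle\!\rangle\big)\ge\kappa$.
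- **(G2)** If $a\notin S_0$, then some $b\in S$ with $[a,b]=1$ satisfies $\operatorname{ov}\big(|UW_bU^\dagger\rangle\!\rangle,\,|UW_{a+b}U^\dagger\rangle\!\rangle\big)\ge\kappa$.

Section 6 shows that random angles give genericity. Here we prove that genericity is enough.

**Theorem 5.2.** *Let $|S|\le s$ and let $U\in\Gamma(S)$ be $\kappa$-generic. Given $s$ and $\kappa$, the frame of $S$ can be found with probability at least $1-\delta$, using $\mathrm{poly}(n,s,1/\kappa,\log(1/\delta))$ time and forward queries.*

Say that a function into an abelian group has *degree at most $9$* if all its tenfold additive differences vanish. This notion is preserved by affine substitutions.

A nonzero function of degree at most $9$ is nonzero on at least a $2^{-9}$ fraction of inputs. Indeed, its multilinear expansion has degree at most $9$, and a maximal monomial survives every assignment to the other variables.

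**Lemma 5.3.** *Let $U$ be $\kappa$-generic, and let $f$ be a function of degree at most $9$ on $V$ or $\mathcal X$ that is not invariant. Then $\Pr[f(y)\ne f(x)]\ge2^{-12}\kappa^2$.*

*Proof.* Some generator $a$ from Definition 5.1 has $f\circ\tau_a-f\ne0$. So at least a $2^{-9}-2^{-10}$ fraction of $x$ satisfy both $f(x)\ne f(\tau_ax)$ and the inequality in (G1).

Fix such an $x$, and let $\phi,\psi$ be the two output vectors. Let $p(x)$ be the probability of a violation on input $x$. Every outcome $y$ is a violation for at least one of $x$ and $\tau_ax$. By Cauchy–Schwarz,
$$p(x)+p(\tau_ax)\ge\sum_y\min\{|\phi_y|^2,|\psi_y|^2\}\ge\tfrac12\operatorname{ov}(\phi,\psi)^2.$$
Averaging over $x$ proves the claim. ∎

Let $\mathcal F$ be a finite module of such functions. After $O(\kappa^{-2}\log(|\mathcal F|/\delta))$ fresh experiments, the solutions in $\mathcal F$ of the linear equations $f(x)=f(y)$ are exactly its invariants, with probability at least $1-\delta$. We use this three times.

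### 5.2 Separating the Components

A linear function on $V$ is invariant exactly when it vanishes on $S$. The linear invariants therefore give $L$, and hence $Z$, $\bar L$ and $\mathcal X$.

Fix $x_0\in\mathcal X$. The form $Q=Q_{x_0}$ descends to $\bar L$. For $x\in\mathcal X$, the form $Q_x$ descends to $Q+[\xi,\cdot]$ for a unique $\xi\in\bar L$. The map $x\mapsto\xi$ is affine, surjective and computable, and we regard functions of $\xi$ as functions on $\mathcal X$. In these coordinates,
$$\tau_a(\xi)=\xi+\big(1+Q(\bar a)+[\xi,\bar a]\big)\bar a.\tag{5}$$
For $a\in S_i$, this changes only the component $\xi_i\in\bar L_i$. For $a\in S_0$, it changes nothing.

**Lemma 5.4.** *The invariant polynomials $\bar L\to\mathbb F_2$ of degree at most two determine the subspaces $\bar L_i$ in polynomial time.*

*Proof.* Write the second difference of such a polynomial as $[Au,v]$, where $A$ is linear. Invariance makes $A$ commute with each $t_{\bar a}$. That is,
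$$[v,\bar a]A\bar a=[Av,\bar a]\bar a\qquad\text{for all }v.$$
It follows that $A\bar a=c_a\bar a$ for a scalar $c_a$, and that $c_a=c_b$ when $a,b\in S$ anticommute. So $A$ is a scalar on each $\bar L_i$.

Conversely, (5) shows that $Q(\xi_i)$ is invariant, and its map $A$ is the projection onto $\bar L_i$. The $\bar L_i$ are therefore the common eigenspaces of the maps $A$. ∎

We now know which components are small, and we know their sets $B_i$.

### 5.3 Decoding a Fermionic Component

Fix a large component, of dimension $d$. In this subsection, $\xi$ and $v$ range over $\bar L_i$. Express them in dual bases, so that $[\xi,v]=\sum_j\xi_jv_j$.

Call $X\subseteq\bar L_i\setminus\{0\}$ *separated* if each of its points has an indicator on $X$ given by a polynomial of degree at most $4$ with no constant term. The *syndrome* of $X$ is the functional $\mu_X(P)=\sum_{v\in X}P(v)$, defined on $\mathbb F_2$-polynomials of degree at most $9$ with no constant term.

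The set $\bar S_i$ is separated. To see this, write $z_1,\dots,z_m$ for the hidden coordinates of $E_m$. The polynomial
$$(z_1+z_3)(z_1+z_4)(z_2+z_5)(z_2+z_6)$$
descends to $E_m/\operatorname{rad}E_m$. Among weight-two vectors it equals $1$ only at $e_1+e_2$.

The next lemma is a form of the syndrome decoding in [SSV, KP].

**Lemma 5.5.** *A separated set is determined by its syndrome, and can be computed from it in polynomial time.*

*Proof.* Evaluation maps the polynomials of degree at most $4$ with no constant term onto $\mathbb F_2^X$. The known bilinear form $\mu_X(PP')$ is the pullback of the dot product. Quotienting by its radical therefore gives a copy of $\mathbb F_2^X$.

On this quotient, the known form $\mu_X(v_jPP')$ determines the operator of multiplication by $v_j$. These operators are commuting idempotents. Their joint eigenvalues are the points of $X$. ∎

**Lemma 5.6.** *The set $\bar S_i$ can be computed in polynomial time from the invariants in an explicit module $\mathcal F$ of size $2^{O(n^9)}$, whose members have degree at most $9$.*

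*Proof.* Regard $p_v(\xi)=[\xi,v]\in\{0,1\}$ as an element of $\mathbb Z_{512}$, and let $\mathcal F$ be the span of the functions $p_v$. Every $j$-fold difference of $p_v$ is divisible by $2^{j-1}$, so these functions have degree at most $9$. Inclusion–exclusion gives
$$p_v(\xi)=\sum_{1\le|A|\le9}(-2)^{|A|-1}v^A\xi^A\pmod{512},$$
where $v^A=\prod_{j\in A}v_j$. By triangularity, $\mathcal F$ consists of all sums $\sum_{1\le|A|\le9}c_A(-2)^{|A|-1}\xi^A$.

For $w=\sum_vn_vp_v$, define $\mu_w(P)=\sum_vn_vP(v)\bmod2$. Its value on the monomial $v^A$ is $c_A\bmod2$. So $\mu_w$ depends only on $w$ and is easy to compute. We need three facts about these functionals.

*The desired syndrome occurs.* Let $N(\xi)$ count the $v\in\bar S_i$ with $Q(v)+[\xi,v]=1$. This is invariant by (4), because each $t_a$ permutes $\bar S_i$. The function
$$w=N-N(0)=\sum_{v\in\bar S_i}(-1)^{Q(v)}p_v$$
lies in $\mathcal F$, and $\mu_w$ is the syndrome of $\bar S_i$.

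*There are few candidates.* Pulled back to $E_m$, the form $Q+[\xi,\cdot]$ is $z\mapsto|z|/2+\beta\cdot z$. Here $\beta$ ranges over the vectors in $\mathbb F_2^m$ of one fixed weight parity, and $\xi$ is an affine function of $\beta$. The transvections are the coordinate transpositions. By (4), an invariant $w$ is therefore a function of $|\beta|$.

Take differences along ten disjoint pairs of zero coordinates. They vanish, so the value at weight $j+20$ is determined by the values at $j,j+2,\dots,j+18$. The invariants thus embed in $\mathbb Z_{512}^{10}$, and are generated by at most ten elements. Since $w\mapsto\mu_w$ is additive, there are at most $2^{10}$ candidates $\mu_w$.

*The correct candidate is recognizable.* Run Lemma 5.5 on every candidate. Keep the output $X$ if it is separated and has the given syndrome.

We have $p_v\circ\tau_a=\pm p_{t_a(v)}+\text{const}$. Invariance of $w$ then shows that $t_a(X)$ has the same syndrome as $X$. By uniqueness, $t_a(X)=X$. So $X$ is a union of orbits of the symmetric group on $E_m/\operatorname{rad}E_m$.

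Since $m\ge11$, the only nonzero orbits of size at most $\binom m2$ are $\bar S_i$ and, for odd $m$, the $d+1$ vectors of weight $m-1$. Hence $\bar S_i$ is the smallest retained set with more than $d+1$ elements. ∎

### 5.4 Lifting to the Pauli Group

*Proof of Theorem 5.2.* Lemmas 5.3–5.6 give $Z$, the spaces $\bar L_i$ and the sets $B_i$. It remains to find each $L_i$ inside $L_i+Z$.

Put $R(c,g)=2^{-n}\operatorname{tr}(W_cUW_gU^\dagger)$. If $g\in L_i+Z$, then only the factor $U_i$ acts on $W_g$, so
$$R(c,g)\ne0\ \Longrightarrow\ c+g\in L_i.\tag{6}$$
Also $|R(c+z,g+z)|=|R(c,g)|$ for $z\in Z$, because $W_z$ commutes with $U$.

Put $L$ in standard form, and lift $g,g'\in B_i$ to Paulis on its last register. The experiment used for (2) gives, for any chosen basis state $u$ of the middle register, a random sign with mean
$$\sum_{z\in Z}R(g'+z,g)\chi_z(u).$$

Apply the Goldreich–Levin algorithm [KM] to this function. That algorithm only estimates averages of values and of products of two values, so independent unbiased evaluations suffice. It lists every $z$ whose coefficient has magnitude at least $\kappa/s$, and no $z$ whose coefficient is zero.

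Do this for all $g,g'\in B_i$, and take the span of the resulting vectors $g+g'+z$. By (6), this span is contained in $L_i$.

For the reverse inclusion, let $a\in S_i$ be a generator from Definition 5.1, and take $b$ from (G2). Both evolved operators in (G2) are supported on $S_i$. So some $c\in S_i$ has
$$|R(c,b)|\,|R(c,a+b)|\ge\kappa/s.$$
Both factors are at most $1$, so both are at least $\kappa/s$. Hence $c+b$ and $c+a+b$ were both found, and their sum is $a$. These generators span $L_i$. ∎

## 6 Applications

### 6.1 Random Angles and Random Times

A single random parameter supplies the conditions of Definition 5.1 for any axis that it moves.

**Lemma 6.1.** *Let $U(t)=U_0e^{itH}$, where $\|H\|_{\mathrm{op}}\le\Lambda$. Suppose $a\in S$ has a coefficient of magnitude at least $h$ in $H$. If $t$ is uniform on an interval of length $\ell$ and $\kappa\le1$, then (G1) or (G2) fails for $a$ with probability at most $2^{12}p$, where*
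$$p=\frac{3\sqrt\kappa}{h}\Big(\frac{6\Lambda^2}{h}+\frac1\ell\Big).$$

*Proof.* Each nontrivial overlap in Definition 5.1 concerns vectors $\phi=\rho(U(t))e$ and $\psi=\rho(U(t))e'$. Here $e,e'$ are Bell vectors whose labels differ by $a$, and $\rho(U)$ is $U\otimes U$ or $U\otimes\bar U$.

Write $\rho(e^{iuH})=e^{iu\mathcal H}$. Then $\|\mathcal H\|_{\mathrm{op}}\le2\Lambda$. Only the term $W_a$ connects $e$ to $e'$, so $|\langle e'|\mathcal H|e\rangle|\ge2h$. This follows from (3) in the first case, and from anticommutation in the second.

Call $t$ *bad* if $\operatorname{ov}(\phi,\psi)<\kappa$. Fix a bad $t$, and let $\Pi$ project onto the labels with $|\psi_y|>|\phi_y|$. Both $\|\Pi\phi\|_2$ and $\|(I-\Pi)\psi\|_2$ are at most $\sqrt\kappa$.

Let $\phi',\psi'$ be the vectors at time $t+u$, where $|u|\le u_0:=h/(6\Lambda^2)$. Each has moved by at most $2\Lambda|u|\le1$. Therefore
$$\begin{aligned}
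\operatorname{ov}(\phi',\psi')&\ge|\langle\psi'|\Pi|\phi'\rangle|\\
&\ge|\langle\psi|\phi'\rangle|-\|(I-\Pi)\psi\|_2-\|\psi'-\psi\|_2\,\|\Pi\phi'\|_2\\
&\ge(2h|u|-2\Lambda^2u^2)-\sqrt\kappa-2\Lambda|u|\big(\sqrt\kappa+2\Lambda|u|\big)\\
&\ge h|u|-2\sqrt\kappa.
\end{aligned}$$

So two bad times within $u_0$ of each other are within $3\sqrt\kappa/h$. Covering the interval by $\lceil\ell/u_0\rceil$ pieces shows that $t$ is bad with probability at most $p$.

This handles (G2), with any fixed choice of $b$. For (G1), apply Markov's inequality to the fraction of bad $x$ in each of the two spaces. ∎

**Theorem 6.2.** *Let $a_1,\dots,a_N$ generate a closed set $S$ with $|S|\le s$, and let*
$$U=e^{i\theta_NW_{a_N}}\cdots e^{i\theta_1W_{a_1}}.$$
*Suppose the $\theta_j$ are independent and uniform on intervals of length $2\sigma\le2$ with arbitrary centers. Given only $n,s,\sigma,\varepsilon,\delta$, one can learn $U$ using $\mathrm{poly}(n,s,1/\sigma,1/\varepsilon,1/\delta)$ time and forward queries. The failure probability includes the choice of angles.*

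*Proof.* Let $J$ be the set of positions at which an axis first occurs, so $|J|\le s$. For $j\in J$, let $A_j$ be the product of the first $j-1$ gates, and put $H_j=A_j^\dagger W_{a_j}A_j$. Increasing $\theta_j$ by $u$ multiplies $U$ on the right by $e^{iuH_j}$.

The Pauli support of $H_j$ lies in the orbit of $a_j$ under the group generated by $t_{a_1},\dots,t_{a_{j-1}}$. This orbit is contained in $S$, and the squared coefficients sum to $1$. Let $c_j$ label a largest coefficient, breaking ties by a fixed order. Its magnitude is at least $s^{-1/2}$.

The $c_j$ generate $S$. Indeed, suppose their closure contains $a_1,\dots,a_{j-1}$. It is then preserved by the corresponding transvections. It contains $c_j$, so it contains $a_j$.

Neither $H_j$ nor $c_j$ depends on $\theta_j$. Condition on all other angles, and apply Lemma 6.1 to $c_j$ with $\Lambda=1$, $h=s^{-1/2}$ and $\ell=2\sigma$. A union bound over $J$ shows that $U$ is $\kappa$-generic with probability at least $1-\delta/2$, for $\kappa=\Omega(\sigma^2\delta^2/s^4)$. Now apply Theorems 5.2 and 4.1. ∎

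**Theorem 6.3.** *Let $H=\sum_{a\in G}h_aW_a$, where $G$ is unknown and has Lie dimension at most $s$, and $h\le|h_a|\le1$. Draw $t$ uniformly from any interval of length $\ell\le1$. Then $e^{-iHt}$ can be learned using $\mathrm{poly}(n,s,1/h,1/\ell,1/\varepsilon,1/\delta)$ time and forward queries to this one unitary. The failure probability includes the choice of $t$.*

*Proof.* Apply Lemma 6.1 to each $a\in G$ with $\Lambda=s$, take a union bound, and use Theorems 5.2 and 4.1. ∎

### 6.2 Composition with Clifford Circuits

A circuit that mixes Clifford gates with Pauli rotations can be written as $CU$, by moving the Clifford gates to the end. The relevant axes are then the conjugated ones.

**Theorem 6.4.** *Let $U$ satisfy the hypotheses of Theorem 3.2, 4.1, 6.2 or 6.3, and let $U'=CU$ for an unknown Clifford $C$. With queries to $U'$ and $U'^\dagger$, one can learn $U'^\dagger\otimes U'$ in time polynomial in the same parameters.*

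*Proof.* We first find the frame, in the cases where it is needed and not given.

Follow the experiment $x\to y$ by its reverse $y\to x'$, using $U'^\dagger\otimes U'^\dagger$. The unitary $C\otimes C$ permutes the operators $W_a\otimes W_a$, and hence permutes the Bell basis up to phases. So $C$ has no effect on the law of $(x,x')$, and invariants satisfy $f(x)=f(x')$.

Given $y$, the labels $x$ and $x'$ are independent with a common law $\pi$. Thus
$$\Pr[f(x)\ne f(x')\mid y]\ \ge\ 1-\max_v\pi(f=v)\ \ge\ \frac12\sum_{x:\,f(x)\ne f(\tau_ax)}\min\{\pi(x),\pi(\tau_ax)\}.$$
Averaging over $y$ recovers the bound of Lemma 5.3.

For the lifting step, take any lift $g\in L$ of an element of $B_i$. Bell-sample $c$ from $U'W_gU'^\dagger$, and then $g'$ from $U'^\dagger W_cU'$. Always $g+g'\in L_i$. If $g\in b+Z$ with $b$ as in (G2), then $g+g'=a$ with probability
$$\sum_cR(c,b)^2R(c,a+b)^2\ge\kappa^2/s.$$
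So polynomially many samples span $L_i$.

Next consider $O_p=U'^\dagger W_pU'$. For some label $p'$,
$$O_p=\pm W_{p'}\,(W_{p'}U^\dagger W_{p'})\,U,$$
which is a Pauli times an element of $\Gamma(S)$. A Bell sample $c$ of $O_p$ lies in $p'+L$. Up to phase, every Pauli in $L$ is a product of rotations by $\pi/2$ about elements of $S$. Hence $W_cO_p\in\Gamma(S)$ up to phase, and Theorem 4.1 learns it. A Hadamard test fixes the phase, since controlling $O_p$ only requires controlling $W_p$.

Finally, we use the identity from [HLB+, GL],
$$U'^\dagger\otimes U'=(U'^\dagger\otimes I)\,\mathrm{SWAP}\,(U'\otimes I)\,\mathrm{SWAP}.$$
Write the first swap as $3n$ CNOT gates. After conjugation, each is some $O_{X_j}$ or $O_{Z_j}$, controlled by a qubit of the second register in the $Z$ or $X$ basis. Learning these operators to accuracy $O(\varepsilon/n)$ suffices. ∎

## 7 Lower Bounds

Let $G$ generate $S$, and put $s_*(G)=|S\setminus S_0|=\dim[\mathfrak g,\mathfrak g]$.

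We use a theorem of Eberhard [Ebe]. The groups $\mathrm{Sp}_d(2)$ and $\mathrm O_d^\pm(2)$ have diameter $d^{O(1)}$ with respect to every generating set that contains a transvection. We also use the elementary fact that the symmetric group on $m$ letters has diameter $O(m^2)$ with respect to any generating set of transpositions.

**Theorem 7.1.** *There is a fixed polynomial $q$ with the following property. For every set of axes $G$, learning circuits of $q(n)$ rotations about $G$ to diamond distance $1/2$, with probability $2/3$, requires $\Omega\big((s_*(G)/n^3)^{1/6}\big)$ queries. This holds even if $G$ is known and inverse and controlled queries are allowed.*

*Proof.* Take a largest component $S_i$, so that $|\bar S_i||K_i|\ge s_*/n$. Call an axis *cheap* if every rotation about it is a circuit of $n^{O(1)}$ rotations about $G$. If $a$ and $b$ are cheap, then so is $t_a(b)$. We nest this observation only a constant number of times.

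The transvections from $G\cap S_i$ generate the symplectic, orthogonal or symmetric group corresponding to Fact 2.1. By the diameter bounds, each element of that group is a polynomial-length word in them. Conjugating by such words shows that every $v\in\bar S_i$ has a cheap lift $\lambda(v)\in S_i$.

Fix cheap anticommuting $a,b\in S_i$. We construct independent commuting vectors $y_1,\dots,y_k\in\langle a,b\rangle^\perp$ such that every $a+y_j$ is cheap. There are two ways to do so.

*From the fibers.* Let $K'$ be the span of the vectors
$$g+\lambda(\bar g)\quad(g\in G\cap S_i),\qquad \lambda(v)+\lambda(w)+\lambda(v+w)\quad(v,w\in\bar S_i,\ [v,w]=1).$$
Each is a sum of two cheap axes in one fiber, so $K'\subseteq K_i$. The set $\lambda(\bar S_i)+K'$ is closed and contains $G\cap S_i$, so $K'=K_i$.

Choose a basis $\{y_j\}$ of $K_i$ from these vectors. A polynomial-length word moves the two axes for $y_j$ to cheap axes $b'$ and $b'+y_j$ lying over $\bar b$. Then $a+y_j=t_{b'}t_{b'+y_j}(a)$ is cheap. This gives $2^k=|K_i|$.

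*From the quotient.* Suppose $\bar S_i$ is of type 1 or 2 in Fact 2.1, with $d=\dim\bar L_i$. The space $\langle\bar a,\bar b\rangle^\perp$ contains an isotropic subspace of dimension at least $d/2-2$. In type 2, we can choose it so that the quadratic form vanishes on it. For a basis $\{\bar y_j\}$ of this subspace, $\bar a+\bar y_j\in\bar S_i$. Taking $y_j=a+\lambda(\bar a+\bar y_j)$ gives $16\cdot4^k\ge|\bar S_i|$.

Use the larger available $k$. A fermionic component has $|\bar S_i|\le6n^2$, so in every case $s_*\le16n^38^k$.

In a suitable Clifford basis, $W_a$ and $W_b$ are $X$ and $Z$ on a target qubit, and $W_{y_j}$ is $Z$ on control qubit $j$. The axes $b+y_j=t_at_b(a+y_j)$ are also cheap. So any $SU(2)$ gate on the target, conditioned on either value of one control, has a polynomial-size circuit.

Every element of $SU(2)$ is a commutator. To condition it on a conjunction, condition the two factors on the two halves of the conjunction and take their commutator [Bar]. Recursively, $O(k^2)$ singly controlled gates apply $-I$ exactly when the controls equal a chosen string $w$.

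This is the Grover oracle for $w$. For $k\ge2$, distinct such oracles are at diamond distance $2$, so a learner identifies $w$. That requires $\Omega(2^{k/2})$ queries [BBBV]. For $k<2$ the claimed bound is trivial. ∎

**Corollary 7.2.** *Let $G_n$ be a set of $n$-qubit axes for each $n$. If $s_*(G_n)\le\mathrm{poly}(n)$, then every circuit of $N$ rotations about $G_n$ can be learned in time $\mathrm{poly}(n,N,1/\varepsilon,1/\delta)$ from forward queries, given the non-isolated axes of $G_n$. Otherwise, no polynomial number of queries learns all circuits of size $q(n)$.*

*Proof.* In the first case, compute the closure of the non-isolated axes, and from it the frame. The circuit uses at most $N$ isolated axes, so Theorem 4.1 applies with $s=\max\{64,s_*+N\}$. The second case is Theorem 7.1. ∎
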